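\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{innerass}{Assumption}
\newenvironment{assumption}[1]{\renewcommand\theinnerass{#1}\innerass}{\endinnerass}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\oi}{\omega_i}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sgn}{sgn}

\title{Parallel trends under parametric selection\\ with a fixed treated share}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghanem, Sant'Anna, and W\"uthrich show that parallel trends holds for every selection mechanism based on given information if and only if that information does not predict the untreated trend. I show that this condition is already necessary within very small classes of standard mechanisms that all produce the same treated share. For logit, probit, and similar models, it is enough that parallel trends hold on a set of slopes of positive measure, provided the share avoids an explicit countable set that depends only on the link. This set cannot be reduced for the probit and Cauchy links. No share needs to be excluded when a fixed number of slots is allocated among three or more units by rank-ordered logit, or when three or more adoption groups are formed by multinomial logit. When units select on expected outcomes, two mechanisms with different discount factors suffice, at every share. The difference between their biases gives a sharp bound on the bias of difference-in-differences under every other mechanism with that share.

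\medskip
\noindent\textbf{Keywords:} causal inference, conditional moment restrictions, difference-in-differences, discrete choice, selection mechanism

\medskip
\noindent\textbf{JEL Codes:} C21, C23, C25
\end{abstract}

\newpage

\begin{quote}
\footnotesize\textit{A fragile inference is not worth taking seriously.}\\ --- Edward Leamer \citep{leamer}
\end{quote}

\section{Introduction}

This paper asks how robust the parallel trends assumption must be before it restricts the time series of untreated outcomes. The starting point is the main theorem of \citet{gsw}, henceforth GSW.\footnote{Section and statement numbers refer to the 2026 revision of their paper.} Let $\oi$ collect the variables on which unit $i$ selects into treatment. Their Theorem 3.1 states that parallel trends holds for \emph{all} mechanisms based on $\oi$ exactly when the untreated trend is mean independent of $\oi$. Depending on $\oi$, this can be demanding. Under selection on lagged outcomes, for instance, demeaned untreated outcomes must be a martingale.

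A user of difference-in-differences (DiD) can object to the word ``all.'' The proof of necessity uses a mechanism that only treats units whose expected trend is at most the average. Such a mechanism need not be smooth or monotone in $\oi$, it generally violates overlap, and it need not treat the fraction of units that is treated in the data. One might hope that a weaker condition suffices once attention is confined to conventional mechanisms with the observed treated share. GSW leave functional form restrictions on selection aside in their Remark 3.1. In their Section 3.4, they use simulations to argue that other instances of parallel trends are coincidences.

I prove that these restrictions do not weaken the condition, apart from exceptions that can be described explicitly. The first result concerns binary choice models with a linear index, such as logit and probit, whose intercept is set to match a treated share $p$. Suppose that no derivative of the link vanishes at its $p$th quantile. If parallel trends holds on a set of slopes of positive Lebesgue measure, however small, then it holds for all mechanisms (Theorem \ref{thm:main}). No parametric assumption is placed on the outcomes or on the distribution of $\oi$.

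The condition on $p$ excludes countably many shares, and it is not an artifact of the proof. For the probit link, the conclusion holds if and only if $\Phi^{-1}(p)$ is not a zero of a Hermite polynomial. For the Cauchy link, it holds if and only if $p$ is irrational. For the logit link, it holds at every rational share except $1/2$ (Theorem \ref{thm:sharp}). The exceptions disappear in two other logit designs: the allocation of a fixed number of slots among at least three units, and staggered adoption with at least three groups (Theorems \ref{thm:slots} and \ref{thm:mp}).

The second result concerns selection on expected outcomes, as in \citet{ac}. Here \emph{two} mechanisms are enough. If parallel trends holds for two discount factors at a common treated share, then it holds for all mechanisms (Theorem \ref{thm:two}). This is true at every share and requires only first moments. It also has a quantitative form: if the two biases are close, then the bias is small under every mechanism with that share (Theorem \ref{thm:bound}).

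\subsection{Related literature}

The paper is related to three strands of work. The first studies parallel trends through selection. Besides GSW, it includes \citet{gswpre}, who extend the characterization to pre-trends and again quantify over all mechanisms. \citet{ac}, \citet{chabe}, and \citet{mtt} study particular choice models, and some of the examples with binary outcomes in \citet{mtt} give necessary conditions for a single mechanism. \citet{rds} build graphical criteria on the condition of GSW, reading it as an implication of parallel trends for the actual mechanism. Corollary \ref{cor:single} gives conditions under which this reading is correct for almost every mechanism in a parametric family.

The second strand studies families of test functions that detect a nonzero conditional mean. With bounded regressors and a \emph{free} intercept, the analog of Theorem \ref{thm:main} follows from \citet{sw}, who generalize \citet{bierens}. That result allows an exceptional null set of coefficients that depends on the distribution of the data. The mechanisms with a given treated share form a null set, so it says nothing about them, and Theorem \ref{thm:sharp} shows that they can all be exceptional at once. The idea of recovering moments from nonzero derivatives of a link at a \emph{constant} intercept appears in \citet{hornik}, \citet{bp}, and \citet{fkrb}, the last of whom also study the zeros of the derivatives of the logistic function. The passage from a set of directions of positive measure to all moments is as in \citet{cfr}. I use both ideas. The additions here are an intercept that varies with the slope in an unknown way, unbounded regressors, the converse results, and the two designs without exceptions. The countable exceptional set resembles the one found by \citet{ungar} for integrals over spherical caps of a fixed size.

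The third strand is sensitivity analysis. \citet{wscc} bound the bias of DiD in terms of the explanatory power of omitted variables for selection and for the trend. Theorem \ref{thm:bound} uses the same Cauchy--Schwarz step, but it obtains the variation in the expected trend from the biases of two mechanisms. The underlying identity is an instance of the monotonicity of choice probabilities in additive random utility models \citep[e.g.,][]{sss}.

\subsection{Notation}

As in GSW, $\dot Y_{it}\equiv Y_{it}-E[Y_{it}]$. Vectors are columns, and ``almost every'' refers to Lebesgue measure. The logistic and standard normal distribution functions are $\Lambda$ and $\Phi$, and $\phi=\Phi'$. The Hermite polynomials $H_k$ are defined by $\phi^{(k)}=(-1)^kH_k\phi$. The multinomial logit probabilities are $\sigma_j(v)\equiv e^{v_j}/\sum_l e^{v_l}$. The imaginary unit is $\ii$.

\section{Setup, calibrated mechanisms, and examples}

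There are two periods, and units are i.i.d. Those with $G_i=1$ are treated in period 2, the others are never treated, and there is no anticipation. The untreated potential outcomes $Y_{i1}(0)$ and $Y_{i2}(0)$ are integrable.

\begin{assumption}{PT}\label{ass:PT}
$E[Y_{i2}(0)-Y_{i1}(0)|G_i=1]=E[Y_{i2}(0)-Y_{i1}(0)|G_i=0]$.
\end{assumption}

Selection is given by $G_i=g(\oi,\nu_i)$, where $\oi$ is a finite-dimensional random vector and $\nu_i$ is a scalar shock. Let $\mathcal G_\omega$ be the class of all measurable $g$ with values in $\{0,1\}$. A mechanism is nondegenerate if its treated share $p=P(G_i=1)$ lies in $(0,1)$.

\begin{assumption}{SEL}\label{ass:SEL}
The shock $\nu_i$ is independent of $(\oi,Y_{i1}(0),Y_{i2}(0))$. Its distribution function $F$ is continuous and strictly increasing on $\R$.
\end{assumption}

Define the expected demeaned trend
$$
m_i=m(\oi)\equiv E[\dot Y_{i2}(0)-\dot Y_{i1}(0)|\oi],
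$$
so that $E[m_i]=0$. Let $\Delta(g)$ be the difference between the two sides of Assumption \ref{ass:PT}. It equals the bias of DiD for the average treatment effect on the treated (ATT). For a nondegenerate mechanism with share $p$ and propensity score $\pi_i=P(G_i=1|\oi)$, iterated expectations give
\begin{equation}\label{eq:bias}
\Delta(g)=\frac{E[G_i(\dot Y_{i2}(0)-\dot Y_{i1}(0))]}{p(1-p)}=\frac{E[\pi_im_i]}{p(1-p)}.
\end{equation}
Theorem 3.1 of GSW says that $\Delta(g)=0$ for all nondegenerate $g\in\mathcal G_\omega$ if and only if $m_i=0$ a.s.\footnote{GSW only require $\nu_i$ to be nondegenerate. By \eqref{eq:bias}, a mechanism matters only through its propensity score, and the continuous shock here serves to generate smooth propensity scores.}

Fix $p\in(0,1)$. For any real-valued score $S_i$ that is a function of $\oi$, the map $a\mapsto E[F(a+S_i)]$ increases continuously and strictly from $0$ to $1$. There is therefore exactly one intercept $a$ for which
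\begin{equation}\label{eq:calibrated}
G_i=1\{\nu_i\le a+S_i\}
\end{equation}
has treated share $p$. I call this the \emph{calibrated mechanism} with score $S_i$. The intercept can be read as a cutoff that clears a capacity constraint, or as the value implied by the observed share.

\begin{example}[Index selection]\label{ex:index}
Let $W_i\in\R^d$ be a function of $\oi$, and let $S_i=b'W_i$. Denote the calibrated mechanism by $g_b$ and its intercept by $a(b)$. Its propensity score is $F(a(b)+b'W_i)$. The choices $F=\Lambda$ and $F=\Phi$ give logit and probit selection. \qed
\end{example}

\begin{example}[Selection on expected untreated outcomes]\label{ex:ac}
A unit with discount factor $\beta\in[0,1]$ enrolls if its expected untreated outcome per period falls below a threshold:
$$
G_i=1\left\{\frac{E[Y_{i1}(0)+\beta Y_{i2}(0)|\oi]}{1+\beta}\le\kappa(\oi)+a-\nu_i\right\}.
$$
This is Example 2.1 of GSW, with the threshold stated per period and subject to a shock. Up to a constant that is absorbed by $a$, the score is $s_i+\theta m_i$, where $s_i=\kappa(\oi)-E[Y_{i1}(0)|\oi]$ and $\theta=-\beta/(1+\beta)$. \qed
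\end{example}

\begin{example}[Selection on perceived gains]\label{ex:roy}
A unit forecasts its untreated outcome by $\widehat Y_i=E[Y_{i1}(0)|\oi]+E[Y_{i2}(0)-Y_{i1}(0)]+\gamma m_i$. It has rational expectations if $\gamma=1$, and it expects to follow the common trend if $\gamma=0$. Its score is the perceived net gain $E[Y_{i2}(1)|\oi]-\widehat Y_i-\kappa(\oi)$. This is again of the form $s_i+\theta m_i$, now with $\theta=-\gamma$. \qed
\end{example}

\section{Necessary and sufficient conditions in small classes of mechanisms}

Section \ref{sec:general} gives the general result for index selection, and Section \ref{sec:exceptional} examines the shares that it excludes. Section \ref{sec:two} treats Examples \ref{ex:ac} and \ref{ex:roy}. Sections \ref{sec:role} and \ref{sec:extensions} discuss the assumptions and two extensions.

\subsection{A general result for index selection}\label{sec:general}

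I impose one condition on the regressors and one on the link.

\begin{assumption}{IDX}\label{ass:IDX}
$W_i$ generates the same $\sigma$-field as $\oi$, and $E[|m_i|e^{\epsilon\|W_i\|}]<\infty$ for some $\epsilon>0$.
\end{assumption}

Assumption \ref{ass:IDX} can always be met by letting $W_i$ be the componentwise arctangent of $\oi$, as in \citet{bierens}. It holds with $W_i=\oi$ if the outcomes have finite variance and $\|\oi\|$ has a finite exponential moment.

\begin{assumption}{LINK}\label{ass:LINK}
For some $\delta>0$, $F$ extends to a bounded holomorphic function on $D_\delta\equiv\{x+\ii y:|y|<\delta(1+|x|)\}$. Moreover, $F'>0$ on $\R$.
\end{assumption}

The logit, probit, and Cauchy links satisfy Assumption \ref{ass:LINK} (Lemma \ref{lem:links}). Define the set of \emph{exceptional shares}
$$
\mathcal E_F\equiv\{F(x):x\in\R,\ F^{(k)}(x)=0\text{ for some }k\ge1\}.
$$
Since $F$ is analytic and is not a polynomial, each of its derivatives has isolated zeros. Hence $\mathcal E_F$ is countable. It does not depend on the distribution of $\oi$ or of the outcomes.

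\begin{theorem}[Necessary and sufficient condition under index selection]\label{thm:main}
Suppose that Assumptions \ref{ass:SEL}, \ref{ass:IDX}, and \ref{ass:LINK} hold, and fix a treated share $p\in(0,1)\setminus\mathcal E_F$. The following are equivalent.
\begin{enumerate}[(i)]\setlength\itemsep{0pt}
\item Assumption \ref{ass:PT} holds for $g_b$ for all $b$ in a set of positive Lebesgue measure.
\item $E[\dot Y_{i2}(0)-\dot Y_{i1}(0)|\oi]=0$ a.s.
\item Assumption \ref{ass:PT} holds for all nondegenerate $g\in\mathcal G_\omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{``(ii) $\Longrightarrow$ (iii) $\Longrightarrow$ (i)''}: This is immediate from \eqref{eq:bias}.

\smallskip
\noindent\textbf{``(i) $\Longrightarrow$ (ii)''}: Suppose that $P(m_i\ne0)>0$. By \eqref{eq:bias}, it suffices to show that the zero set of
$$
N(b)\equiv E[m_iF(a(b)+b'W_i)]
$$
has measure zero.

First, $a(\cdot)$ is continuous. Indeed, if $b_j\to b$ and $\eta>0$, dominated convergence gives
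$$
E[F(a(b)-\eta+b_j'W_i)]<p<E[F(a(b)+\eta+b_j'W_i)]
$$
for large $j$, so that $|a(b_j)-a(b)|<\eta$. It follows that $N$ is continuous. Also, $a(0)=F^{-1}(p)$.

Second, consider slopes near zero. By Lemma \ref{lem:moments}, there is a $k\ge1$ such that $m_i$ is orthogonal to all polynomials in $W_i$ of degree less than $k$, while $\mu_k(b)\equiv E[m_i(b'W_i)^k]$ is a nonzero polynomial in $b$. In a Taylor expansion of $F$ around \emph{any} intercept, the terms of order less than $k$ therefore drop out. For this reason, nothing about $a(\cdot)$ beyond continuity is needed at zero. Formally, Lemma \ref{lem:leading} with $h(r,x)=F(a(rb)+b'x)$ yields
\begin{equation}\label{eq:leading}
\lim_{r\downarrow0}r^{-k}N(rb)=\frac{F^{(k)}(F^{-1}(p))}{k!}\,\mu_k(b)\qquad\text{for all }b\in\R^d.
\end{equation}
Because $p\notin\mathcal E_F$, the right-hand side is a nonzero polynomial.

Third, fix $b$. By Lemma \ref{lem:analytic}, both $E[F(a+rb'W_i)]$ and $E[m_iF(a+rb'W_i)]$ are real analytic in $(a,r)\in\R\times(0,\infty)$. The derivative of the former with respect to $a$ is $E[F'(a+rb'W_i)]>0$. By the analytic implicit function theorem, $r\mapsto a(rb)$ is analytic on $(0,\infty)$, and hence so is $r\mapsto N(rb)$.

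These three properties are the hypotheses of Lemma \ref{lem:null}, which gives the result.
\end{proof}

Because $N$ is continuous, the theorem has the following contrapositive. It replaces the one mechanism that violates parallel trends in Corollary 3.1 of GSW by almost every index mechanism with the given share.

\begin{corollary}[A single mechanism]\label{cor:single}
Under the assumptions of Theorem \ref{thm:main}, if $P(m_i\neq0)>0$, then $\{b:\Delta(g_b)=0\}$ is closed, nowhere dense, and of measure zero. Thus, for each data-generating process and almost every $b$, Assumption \ref{ass:PT} holds for $g_b$ if and only if it holds for all nondegenerate $g\in\mathcal G_\omega$.
\end{corollary}

The null set in Corollary \ref{cor:single} depends on $m$. When $m$ lies in a known finite-dimensional space, as it does if $\oi$ has finite support, one finite list of mechanisms works for every $m$.

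\begin{corollary}[Finitely many mechanisms]\label{cor:finite}
Maintain the assumptions of Theorem \ref{thm:main} and fix the distribution of $\oi$. Let $\mathcal M$ be a $K$-dimensional space of mean-zero functions of $\oi$, identified up to null sets, that satisfy Assumption \ref{ass:IDX}. For almost every $(b_1,\dots,b_K)$, the only $m\in\mathcal M$ for which $g_{b_1},\dots,g_{b_K}$ all satisfy Assumption \ref{ass:PT} is $m=0$. No list of fewer than $K$ mechanisms has this property.
\end{corollary}

\begin{proof}
Write $N_m$ for the function $N$ above, which is linear in $m$, and take a basis $m^1,\dots,m^K$. Expansion along the last row shows that $\det[N_{m^l}(b_j)]_{j,l}=N_{\tilde m}(b_K)$, where the coordinates of $\tilde m$ are cofactors. By induction on $K$, $\tilde m\ne0$ for almost every $(b_1,\dots,b_{K-1})$. Corollary \ref{cor:single} and Fubini's theorem then show that the determinant is nonzero almost everywhere. The last claim holds because each mechanism places one linear restriction on $m$.
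\end{proof}

\begin{remark}[Shape restrictions]
Let $W_i=\arctan\oi$, and let $b$ range over small vectors with positive entries. The propensity scores are then smooth, increasing in every component of $\oi$, and uniformly close to $p$. At a nonexceptional share, imposing all of these properties together leaves the necessary and sufficient condition unchanged. \qed
\end{remark}

\begin{remark}[Perturbing an arbitrary mechanism]\label{rem:perturb}
The actual mechanism need not be parametric. Suppose that its propensity score $\pi_i$ is bounded away from $0$ and $1$ and has mean $p\notin\mathcal E_F$. Then $W_i=(F^{-1}(\pi_i),\arctan\oi')'$ satisfies Assumption \ref{ass:IDX}, and $b_0=(1,0,\dots,0)'$ reproduces $\pi_i$. Parallel trends therefore survives all sufficiently small changes in $b_0$, at the same share, if and only if $m_i=0$ a.s. \qed
\end{remark}

\subsection{What if the treated share is exceptional?}\label{sec:exceptional}

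Call a share $p$ \emph{revealing} for $F$ if (i) implies (ii) in Theorem \ref{thm:main} for every data-generating process that satisfies Assumptions \ref{ass:SEL} and \ref{ass:IDX}. Every share outside $\mathcal E_F$ is revealing. The next result shows that the converse holds for the probit and Cauchy links.

\begin{theorem}[Revealing shares]\label{thm:sharp}
Let $p\in(0,1)$.
\begin{enumerate}[(a)]\setlength\itemsep{0pt}
\item For the probit link, $p$ is revealing if and only if $H_j(\Phi^{-1}(p))\ne0$ for all $j\ge1$.
\item For the Cauchy link $F(x)=1/2+\arctan(x)/\pi$, $p$ is revealing if and only if it is irrational.
\item For the logit link, a rational $p$ is revealing if and only if $p\ne1/2$. Every transcendental $p$ is revealing.
\end{enumerate}
At each share identified here as not revealing, there is a data-generating process satisfying Assumptions \ref{ass:SEL} and \ref{ass:IDX} in which $P(m_i\ne0)>0$ and Assumption \ref{ass:PT} holds for \emph{every} $g_b$.
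\end{theorem}

\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

For example, let $W_i$ be standard normal and $m_i=W_i^3-3W_i$. Every probit mechanism that treats the share $\Phi(-1)\approx0.159$ satisfies parallel trends, although $W_i$ predicts the trend. For the logit link, the remaining elements of $\mathcal E_\Lambda$ are irrational algebraic numbers, and I do not determine whether they are revealing.

\subsection{Selection on expected outcomes: two mechanisms suffice}\label{sec:two}

In Examples \ref{ex:ac} and \ref{ex:roy}, the expected trend enters the score through the units' own forecasts. Fix an arbitrary function $s_i=s(\oi)$, and let $g^\theta$ be the calibrated mechanism with score $s_i+\theta m_i$. Neither Assumption \ref{ass:IDX} nor Assumption \ref{ass:LINK} is needed for this family.

\begin{theorem}[Two mechanisms]\label{thm:two}
Suppose that Assumption \ref{ass:SEL} holds, and fix any $p\in(0,1)$. If $P(m_i\ne0)>0$, then $\theta\mapsto\Delta(g^\theta)$ is strictly increasing. Consequently, for any $\theta_1<\theta_2$, Assumption \ref{ass:PT} holds for both $g^{\theta_1}$ and $g^{\theta_2}$ if and only if $E[\dot Y_{i2}(0)-\dot Y_{i1}(0)|\oi]=0$ a.s.
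\end{theorem}

\begin{proof}
For $j=1,2$, let $a_j$ be the intercept of $g^{\theta_j}$, let $I_{ij}=a_j+s_i+\theta_jm_i$, and let $\pi_{ij}=F(I_{ij})$. With $\bar m=(a_1-a_2)/(\theta_2-\theta_1)$,
$$
I_{i2}-I_{i1}=(\theta_2-\theta_1)(m_i-\bar m).
$$
Since $F$ is strictly increasing, $\pi_{i2}-\pi_{i1}$ has the same sign as $m_i-\bar m$. Since the two shares are equal, $E[\pi_{i2}-\pi_{i1}]=0$. Equation \eqref{eq:bias} therefore gives
\begin{equation}\label{eq:identity}
\Delta(g^{\theta_2})-\Delta(g^{\theta_1})=\frac{E[(\pi_{i2}-\pi_{i1})(m_i-\bar m)]}{p(1-p)}=\frac{E[|\pi_{i2}-\pi_{i1}|\,|m_i-\bar m|]}{p(1-p)}.
\end{equation}
The right-hand side is positive unless $m_i=\bar m$ a.s. In that case $m_i=0$ a.s., because $E[m_i]=0$. Conversely, if $m_i=0$ a.s., both biases vanish by \eqref{eq:bias}.
\end{proof}

\begin{corollary}[Two discount factors]\label{cor:ac}
Suppose that Assumption \ref{ass:SEL} holds, and fix the treated share in Example \ref{ex:ac}. Either Assumption \ref{ass:PT} holds for all nondegenerate $g\in\mathcal G_\omega$, or it holds for at most one discount factor $\beta$. The same is true of $\gamma$ in Example \ref{ex:roy}.
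\end{corollary}

Suppose, for instance, that $\oi$ determines $Y_{i1}(0)$. Parallel trends for $\beta=0.95$ and $\beta=0.96$ then implies the martingale condition $E[\dot Y_{i2}(0)|\oi]=\dot Y_{i1}(0)$. If $\oi$ also determines $Y_{i2}(0)$, it implies $\dot Y_{i2}(0)=\dot Y_{i1}(0)$. These are the conclusions of Corollaries 3.3 and 3.2 of GSW.

\subsection{The role of the remaining assumptions}\label{sec:role}

Theorem \ref{thm:main} uses a tail condition and an idiosyncratic shock, and Theorem \ref{thm:two} uses equal shares. None of these can be dropped.

\begin{proposition}[Counterexamples]\label{prop:counter}
Each of the following occurs for some data-generating process with $E|m_i|<\infty$ and $P(m_i\ne0)>0$. In (a) and (b), $p\in(0,1)$ is arbitrary.
\begin{enumerate}[(a)]\setlength\itemsep{0pt}
\item $W_i\sim N(0,1)$, and Assumption \ref{ass:PT} holds for every probit mechanism $g_b$ with share $p$.
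\item $W_i\sim N(0,I_d)$, $m_i$ is bounded, and Assumption \ref{ass:PT} holds for every deterministic mechanism $1\{a+b'W_i\ge0\}$ with share $p$.
\item Assumption \ref{ass:PT} holds for two logit mechanisms with scores $s_i$ and $s_i+m_i$ and different shares.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:counter}.
\end{proof}

Part (c) also shows that one mechanism would not be enough in Theorem \ref{thm:two}.

\subsection{Extensions}\label{sec:extensions}

\subsubsection{A fixed number of slots}

Many programs rank applicants and admit a fixed number of them. Consider $n$ i.i.d.\ units, and suppose that the $n_1$ units with the largest values of $b'W_i+\nu_i$ are treated. Treatment is now dependent across units, so this design is outside the setting of GSW. The units remain exchangeable, and Assumption \ref{ass:PT} is equivalent to unbiasedness of the sample DiD estimator for the ATT.

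\begin{theorem}[Rank-ordered logit selection]\label{thm:slots}
Suppose that Assumptions \ref{ass:SEL} and \ref{ass:IDX} hold and that $\nu_i$ has the standard Gumbel distribution. Let $n\ge3$ and $1\le n_1<n$. Then Assumption \ref{ass:PT} holds for all $b$ in a set of positive Lebesgue measure if and only if $E[\dot Y_{i2}(0)-\dot Y_{i1}(0)|\oi]=0$ a.s. The statement is false for $n=2$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:slots}.
\end{proof}

\subsubsection{Multiple periods and groups}

Let there be $T$ periods, and let $G_i\in\mathcal C\equiv\{2,\dots,T,\infty\}$ be the adoption date. Denote the untreated outcomes by $Y_{it}(\infty)$, and let $m_{it}\equiv E[\dot Y_{it}(\infty)-\dot Y_{i(t-1)}(\infty)|\oi]$.

\begin{assumption}{PT-MP}\label{ass:PTMP}
For $t=2,\dots,T$, $E[Y_{it}(\infty)-Y_{i(t-1)}(\infty)|G_i=c]$ is the same for all $c\in\mathcal C$.
\end{assumption}

Fix positive group shares $(p_c)_{c\in\mathcal C}$ that sum to one. Consider mechanisms $G_i=g(\oi,\nu_i)$ with
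$$
P(G_i=c|\oi)=\sigma_c(a+BW_i),\qquad a\in\R^{T-1},\quad B\in\R^{(T-1)\times d},
$$
where the index of the never-treated group is normalized to zero. For each $B$, there is a unique $a=a(B)$ that matches the group shares. This is the share inversion of \citet{berry}, and a proof is included in the appendix. The following result strengthens Theorem B.1 of GSW.

\begin{theorem}[Multinomial logit adoption]\label{thm:mp}
Let $T\ge3$. Suppose that Assumption \ref{ass:SEL} holds for the whole path of untreated outcomes and that Assumption \ref{ass:IDX} holds for each $m_{it}$. For any positive group shares, Assumption \ref{ass:PTMP} holds for all $B$ in a set of positive Lebesgue measure if and only if $m_{it}=0$ a.s.\ for $t=2,\dots,T$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:mp}.
\end{proof}

\section{Bounding the bias of DiD with two mechanisms}

The results so far concern exact parallel trends. In the setting of Theorem \ref{thm:two}, approximate parallel trends also carries over from two mechanisms to all others. Suppose that $F$ has a continuous positive density. With $I_{i1}$ and $I_{i2}$ as in the proof of that theorem, define
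$$
f_i\equiv\int_0^1F'\big((1-u)I_{i1}+uI_{i2}\big)\,du,\qquad
L\equiv\frac{\Delta(g^{\theta_2})-\Delta(g^{\theta_1})}{\theta_2-\theta_1}.
$$
Here $f_i$ measures how strongly the choice of unit $i$ responds to its score, and $L$ measures how strongly the bias responds to $\theta$.

\begin{theorem}[Bias bound]\label{thm:bound}
Suppose that Assumption \ref{ass:SEL} holds and that $F$ has a continuous positive density. Let $g\in\mathcal G_\omega$ be any mechanism with share $p$, and let $\pi_i$ be its propensity score. If $E[1/f_i]<\infty$, then
\begin{equation}\label{eq:bound1}
\Delta(g)^2\le\frac{E[(\pi_i-p)^2/f_i]}{p(1-p)}\,L.
\end{equation}
In particular, if $f_i\ge\underline f>0$ a.s., then
\begin{equation}\label{eq:bound2}
\sup\{|\Delta(g)|:g\in\mathcal G_\omega,\ P(G_i=1)=p\}\le\sqrt{L/\underline f}.
\end{equation}
Neither the constant nor the square root in \eqref{eq:bound2} can be improved in general.
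\end{theorem}

\begin{proof}
Since $\pi_{i2}-\pi_{i1}=f_i(\theta_2-\theta_1)(m_i-\bar m)$, equation \eqref{eq:identity} reads $p(1-p)L=E[f_i(m_i-\bar m)^2]$. Since $E[m_i]=E[\pi_i-p]=0$, equation \eqref{eq:bias} reads $p(1-p)\Delta(g)=E[(\pi_i-p)(m_i-\bar m)]$. The Cauchy--Schwarz inequality gives \eqref{eq:bound1}. The bound \eqref{eq:bound2} follows from $E[(\pi_i-p)^2]\le p(1-p)$.

For the last claim, let $F$ be symmetric about zero, and take $p=1/2$, $s_i=0$, $\theta_1=0$, and $\theta_2=1$. Let $m_i=\pm c$ with equal probability, where $c>0$. Then $a_1=a_2=0$, $f_i$ equals the constant $\underline f=(F(c)-1/2)/c$, and $L=4\underline fc^2$. The mechanism $1\{m_i>0\}$ has bias $2c=\sqrt{L/\underline f}$. Thus \eqref{eq:bound2} is an equality for every $c$. As $c\downarrow0$, $L\to0$ while $\underline f\to F'(0)>0$, so no higher power of $L$ is possible.
\end{proof}

For example, consider two logit mechanisms whose propensity scores lie in $[\eta,1-\eta]$, so that one can take $\underline f=\eta(1-\eta)$. If both biases are at most $\varepsilon$ in absolute value, then no mechanism with the same share has an absolute bias above
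$$
\sqrt{\frac{2\varepsilon}{\eta(1-\eta)(\theta_2-\theta_1)}}.
$$

\section{Implications for empirical practice}

The condition of GSW is often needed even when a researcher only wants parallel trends for a few conventional mechanisms. This has three consequences.

\smallskip
\noindent\textbf{A parametric selection model does not replace the time series restriction.} Knowing the link, the signs and approximate sizes of the slopes, and a nonexceptional treated share does not weaken what must be assumed about untreated trends. Excluding a variable from the index can weaken it, because doing so changes $\oi$. Arguments for parallel trends should therefore concentrate on what the units select on.

\smallskip
\noindent\textbf{Arguments based on cancellation are fragile.} Parallel trends can hold at a particular discount factor although the trend is predictable. In Example \ref{ex:ac}, it then fails at every other discount factor with the same share, and the bias has opposite signs on the two sides.

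\smallskip
\noindent\textbf{A narrow sensitivity analysis can be informative about all mechanisms.} Theorem \ref{thm:main} says when the bias is nonzero, not how large it is. When units select on expected outcomes, Theorem \ref{thm:bound} addresses size. Within a given outcome model, computing the bias at two discount factors bounds it for every mechanism with the same information and treated share.

\newpage
\appendix
\begin{center}\Large Appendix\end{center}

\section{Auxiliary lemmas}

\begin{lemma}[First nonzero moment]\label{lem:moments}
Suppose that Assumption \ref{ass:IDX} holds and $P(m_i\ne0)>0$. Then there is a $k\ge1$ such that $E[m_iW_i^\alpha]=0$ for all multi-indices with $|\alpha|<k$, and $\mu_k(b)=E[m_i(b'W_i)^k]$ is a nonzero polynomial.
\end{lemma}

\begin{proof}
All the moments $E[m_iW_i^\alpha]$ exist by Assumption \ref{ass:IDX}. Suppose that they all vanish. For each $b$, the function $z\mapsto E[m_ie^{\ii zb'W_i}]$ is holomorphic in a strip around the real axis, and all its derivatives at $0$ are zero. It therefore vanishes at $z=1$. The finite signed measure $A\mapsto E[m_i1\{W_i\in A\}]$ thus has zero Fourier transform, so that $m_i=E[m_i|W_i]=0$ a.s. This is a contradiction.

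Let $k$ be the lowest degree of a nonzero moment. Then $k\ge1$ because $E[m_i]=0$. The coefficients of $\mu_k$ are positive multiples of the moments of degree $k$, so $\mu_k\neq0$.
\end{proof}

\begin{lemma}[Leading term]\label{lem:leading}
In the setting of Lemma \ref{lem:moments}, let $h:[0,1]\times\R^d\to[0,1]$ be such that $h(r,x)$ and its partial derivatives in $x$ up to order $k$ are jointly continuous. Let $P_k$ be the homogeneous term of degree $k$ in the Taylor expansion of $h(0,\cdot)$ at $0$. Then
$$
\lim_{r\downarrow0}r^{-k}E[m_ih(r,rW_i)]=E[m_iP_k(W_i)].
$$
\end{lemma}

\begin{proof}
Let $\tilde h(r,x)$ be $h(r,x)$ minus its Taylor polynomial in $x$ of degree $k-1$ at $0$. By the choice of $k$, $E[m_ih(r,rW_i)]=E[m_i\tilde h(r,rW_i)]$. There is a constant $C$ with $|\tilde h(r,x)|\le C\|x\|^k$ for all $(r,x)$. For $\|x\|\le1$, this follows from Taylor's theorem and compactness. For $\|x\|>1$, it holds because $h$ and the Taylor coefficients are bounded. By the Lagrange form of the remainder and joint continuity, $r^{-k}\tilde h(r,rx)\to P_k(x)$ for every $x$. Dominated convergence, with the bound $C|m_i|\|W_i\|^k$, completes the proof.
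\end{proof}

\begin{lemma}[Zero sets]\label{lem:null}
Let $N:\R^J\to\R$ be continuous. Suppose that, for every $b$, the map $r\mapsto N(rb)$ is real analytic on $(0,\infty)$ and $r^{-k}N(rb)\to Q(b)$ as $r\downarrow0$, where $Q$ is a nonzero polynomial. Then $\{N=0\}$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
For almost every $b$, $Q(b)\ne0$. For such $b$, the analytic function $r\mapsto N(rb)$ is not identically zero and so has at most countably many zeros. By Tonelli's theorem,
$$
0=\int_{\R^J}\int_1^21\{N(rb)=0\}\,dr\,db=\operatorname{Leb}\{N=0\}\int_1^2r^{-J}\,dr,
$$
which proves the claim.
\end{proof}

Consider a continuous function $H(a,r,v)$ of real vectors $a,v$ and a scalar $r>0$. Call it \emph{uniformly analytic} if every $(a_0,r_0)$ has a complex neighborhood, not depending on $v$, to which the functions $H(\cdot,\cdot,v)$ extend holomorphically with a common bound. Finite sums and products of such functions are uniformly analytic.

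\begin{lemma}[Analyticity along rays]\label{lem:analytic}
The functions $\sigma_j(a+rv)$ are uniformly analytic, and under Assumption \ref{ass:LINK} so is $F(a+rv)$. If $H$ is uniformly analytic, $\zeta$ is integrable, and $V$ is any random vector, then $E[\zeta H(a,r,V)]$ is real analytic in $(a,r)$ for $r>0$ and can be differentiated under the expectation.
\end{lemma}

\begin{proof}
The second statement is the standard result on dominated integrals of holomorphic functions. For the first, let every coordinate of the complex vector $(a,r)$ be within $\eta$ of the corresponding coordinate of $(a_0,r_0)$. Below, $C$ depends only on $(a_0,r_0)$.

For $F$, let $x=a_0+r_0v$ and $z=a+rv$. Since $r_0>0$,
$$
|z-x|\le\eta(1+|v|)\le C\eta(1+|x|).
$$
Hence $|\operatorname{Im}z|\le C\eta(1+|x|)$ and $1+|\operatorname{Re}z|\ge(1-C\eta)(1+|x|)$. For small $\eta$, it follows that $z\in D_\delta$ for every $v$.

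For $\sigma_j$, subtracting a constant from all coordinates of $v$ changes nothing, so assume that $\max_lv_l=0$. If $\eta\le\min\{1,r_0/2\}$, the mean value inequality gives
$$
|e^{a_l+rv_l}-e^{a_{0l}+r_0v_l}|\le\eta(1+|v_l|)\,e^{a_{0l}+1-r_0|v_l|/2}\le C\eta.
$$
At $(a_0,r_0)$, the numerator of $\sigma_j$ is at most $e^{a_{0j}}$ and the denominator is at least $\min_le^{a_{0l}}$. For small $\eta$, the numerator thus stays bounded and the denominator stays bounded away from zero, uniformly in $v$.
\end{proof}

\begin{lemma}[Standard links]\label{lem:links}
The logit, probit, and Cauchy links satisfy Assumption \ref{ass:LINK} with $\delta=1/2$.
\end{lemma}

\begin{proof}
For $z=x+\ii y\in D_{1/2}$, we have $y^2\le(1+x^2)/2$, and $|y|<1$ whenever $|x|\le1$. Moreover,
$$
|\cosh(z/2)|^2=\sinh^2(x/2)+\cos^2(y/2),\qquad|e^{-z^2/2}|\le e^{(1-x^2)/4},\qquad|1+z^2|\ge\frac{1+x^2}{2}.
$$
The three densities are proportional to $\cosh^{-2}(z/2)$, $e^{-z^2/2}$, and $(1+z^2)^{-1}$. Each is therefore a holomorphic function $f$ on $D_{1/2}$ with $|f(z)|\le C/(1+|x|)$. The domain is star-shaped, so $F$ extends as the primitive $F(x)+\ii\int_0^yf(x+\ii u)\,du$. This is bounded by $1+C/2$.
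\end{proof}

For a prime $q$, let $\ord_q(c)$ be the exponent of $q$ in the nonzero rational number $c$. The next lemma and its use in Appendix \ref{app:slots} adapt K\"ursch\'ak's classical argument that a sum of reciprocals of two or more consecutive positive integers is not an integer.

\begin{lemma}[Nonzero Taylor coefficients]\label{lem:arith}
Let $c_1,\dots,c_J$ be nonzero rational numbers, let $q$ be a prime, and let $\gamma=-\ord_q(c_1)$. Suppose that $q^\gamma\ge3$ and that $\ord_q(c_l)>\ord_q(c_1)$ for $l\ge2$. Then every Taylor coefficient at $x=0$ of $\prod_{l=1}^J\big(1+c_l(e^x-1)\big)^{-1}$ is nonzero.
\end{lemma}

\begin{proof}
Substitute $x=u/c_1$, so that
$$
c_l(e^x-1)=\frac{c_l}{c_1}\Big(u+\sum_{j\ge2}\frac{c_1^{-(j-1)}}{j!}u^j\Big).
$$
Legendre's formula gives $\ord_q(j!)\le(j-1)/(q-1)$, and $q^\gamma\ge3$ implies $\gamma>1/(q-1)$. Hence $\ord_q(c_1^{-(j-1)}/j!)>0$ for $j\ge2$. All these series therefore have coefficients in the ring of rational numbers with denominator prime to $q$. Modulo $q$, the series reduces to $u$ for $l=1$ and to $0$ for $l\ge2$. Power series with constant term one are invertible over this ring, and reduction is a ring homomorphism. The product thus reduces to $(1+u)^{-1}=\sum_j(-1)^ju^j$, which has no zero coefficient.
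\end{proof}

\section{Proofs of the remaining results}

Each counterexample specifies $\oi$ and a mean-zero function $m_i$ of $\oi$. It is completed by setting $Y_{i1}(0)=0$ and $Y_{i2}(0)=m_i$. Unless stated otherwise, $\oi=W_i$.

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

By Theorem \ref{thm:main} and Lemma \ref{lem:links}, shares outside $\mathcal E_F$ are revealing.

\smallskip
\noindent\textbf{(a)} Let $z=\Phi^{-1}(p)$. Since $\Phi^{(k)}=(-1)^{k-1}H_{k-1}\phi$, the share is exceptional exactly when $H_{k-1}(z)=0$ for some $k\ge2$. In that case, let $W_i\sim N(0,1)$ and $m_i=H_k(W_i)$. With $\rho=\sqrt{1+b^2}$, we have $E[\Phi(a+bW_i)]=\Phi(a/\rho)$, so that $a(b)=\rho z$. Integrating by parts $k$ times,
$$
E[H_k(W_i)\Phi(a+bW_i)]=b^kE[\Phi^{(k)}(a+bW_i)]=(b/\rho)^k\,\Phi^{(k)}(a/\rho).
$$
This vanishes at $a=\rho z$ for every $b$.

\smallskip
\noindent\textbf{(b)} Here $\pi F(x)=\arg(\ii-x)=\operatorname{Im}\log(\ii-x)$. Differentiating gives
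$$
F^{(k)}(x)=\frac{(k-1)!\,\sin(k\pi F(x))}{\pi(1+x^2)^{k/2}},
$$
so $\mathcal E_F$ is the set of rational shares.

Now let $p=j/k$ with integers $0<j<k$, and let $C_k$ be the Chebyshev polynomial defined by $C_k(\cos u)=\cos(ku)$. For $c\in(-1,1)$, the polynomial $C_k-c$ has $k$ distinct real zeros $w_1(c),\dots,w_k(c)$, which are continuous in $c$. Let $m_i=\pm1$ with equal probability. Given $m_i$, let $W_i$ be uniform on the zeros of $C_k-m_i/2$. Then $m_i=2C_k(W_i)$ is a function of the bounded variable $W_i$.

The mechanism $g_0$ is random assignment. For $b\neq0$, define $A(c)=\sum_lF(a+bw_l(c))$, and choose $a$ so that $A(0)=j$. We have
$$
\prod_{l=1}^k\big(\ii-a-bw_l(c)\big)=b^k2^{1-k}\big(C_k((\ii-a)/b)-c\big).
$$
The left-hand side is nonzero and has argument $\pi A(c)$. Thus $A(c)$ is an integer if and only if $C_k((\ii-a)/b)$ is real, a condition that does not involve $c$. Since $A(0)=j$, the continuous function $A$ is integer-valued and therefore equal to $j$ on $(-1,1)$. It follows that $P(G_i=1|m_i)=A(m_i/2)/k=p$. Hence $a=a(b)$, and Assumption \ref{ass:PT} holds for $g_b$.

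\smallskip
\noindent\textbf{(c)} We have $\Lambda^{(k)}=A_k(\Lambda)$, where
\begin{equation}\label{eq:euler}
A_1(u)=u(1-u),\qquad A_{k+1}(u)=u(1-u)A_k'(u).
\end{equation}
These are nonzero polynomials with integer coefficients, so $\mathcal E_\Lambda$ contains only algebraic numbers. Next,
\begin{equation}\label{eq:logit}
1-\Lambda(\Lambda^{-1}(p)+x)=\frac{1-p}{1+p(e^x-1)}.
\end{equation}
If $p\ne1/2$ is rational, its denominator in lowest terms is divisible by $4$ or by an odd prime. Lemma \ref{lem:arith} with $J=1$ and $c_1=p$ then gives $p\notin\mathcal E_\Lambda$.\footnote{This fact about the logistic function also follows from the rational root test; compare \citet{fkrb}.}

For $p=1/2$, let $W_i$ be uniform on $\{-1,0,1\}$ and $m_i=W_i^2-2/3$. Since $\Lambda(b)+\Lambda(-b)=1$, we have $a(b)=0$ and $P(G_i=1|m_i)=1/2$ for every $b$. \qed

\subsection{Proof of Proposition \ref{prop:counter}}\label{app:counter}

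Let $z=\Phi^{-1}(p)$.

\smallskip
\noindent\textbf{(a)} The case $z=0$ is covered by Theorem \ref{thm:sharp}(a), so let $z\ne0$. For $\lambda\ge0$, define
$$
M_\lambda(x)=\int_0^\infty\xi^\lambda e^{-\xi^2/2}\cos(\xi x)\,d\xi.
$$
Summing under the integral gives
$$
\sum_{j\ge0}M_{2j}(z)\frac{u^{2j}}{(2j)!}=\sqrt{\pi/2}\;e^{(u^2-z^2)/2}\cos(uz).
$$
Setting $u=0$ shows that $M_0(z)>0$, and setting $u=\pi/z$ shows that $M_{2j}(z)<0$ for some $j$. By continuity, $M_\lambda(z)=0$ for some $\lambda>0$.

The derivative $M_\lambda'$ is a nonzero multiple of the Fourier transform of $\xi|\xi|^\lambda e^{-\xi^2/2}$. This function and its derivative are square integrable. By Plancherel's theorem, $(1+|x|)M_\lambda'(x)$ is square integrable, and so $M_\lambda'$ is integrable. It is also odd and not identically zero. Thus $m_i=M_\lambda'(W_i)/\phi(W_i)$ is integrable, has mean zero, and is not a.s.\ zero.

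For $b\ne0$, let $\rho=\sqrt{1+b^2}$, so that $a(b)=\rho z$. Since $M_\lambda$ vanishes at infinity, integration by parts gives
\begin{align*}
E[m_i\Phi(\rho z+bW_i)]&=-\int M_\lambda(w)\,b\,\phi(\rho z+bw)\,dw\\
&=-\sgn(b)\int_0^\infty\xi^\lambda e^{-\xi^2\rho^2/(2b^2)}\cos(\xi\rho z/b)\,d\xi\\
&=-\sgn(b)\,(|b|/\rho)^{\lambda+1}M_\lambda(z)=0.
\end{align*}
The case $b=0$ is random assignment.

\smallskip
\noindent\textbf{(b)} Let $m_i=\sum_{l=1}^3c_l1\{l\le\|W_i\|<l+1\}$, and fix a unit vector $u_0$. Choose $c\ne0$ to solve the two linear equations $E[m_i]=0$ and $E[m_i1\{u_0'W_i\le z\}]=0$. Every mechanism in the statement has the form $1\{u'W_i\le z\}$ with $\|u\|=1$. The claim follows from rotation invariance.

\smallskip
\noindent\textbf{(c)} Let $\oi=(m_i,s_i)$ take the values $(1,0)$, $(-1,3)$, and $(-1,-3)$ with probabilities $1/2$, $1/4$, and $1/4$. With score $s_i$ and intercept $0$, $P(G_i=1|m_i)=1/2$, so Assumption \ref{ass:PT} holds. With score $s_i+m_i$ and intercept $a$, it holds if and only if
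$$
2\Lambda(a+1)-\Lambda(a+2)-\Lambda(a-4)=0.
$$
The left-hand side is positive at $a=1$. After multiplication by $e^{-a}$, it converges to $2e-e^2-e^{-4}<0$ as $a\to-\infty$. It therefore has a zero. The two shares differ by Theorem \ref{thm:two}. \qed

\subsection{Proof of Theorem \ref{thm:slots}}\label{app:slots}

Let $R(v)$ be the probability that unit 1 is not treated when the indices $(b'W_1,\dots,b'W_n)$ equal $v$. With Gumbel shocks, the ranking has the same distribution as successive draws without replacement with probabilities proportional to $e^{v_j}$ \citep{bch}. Thus $R$ is a finite sum of products of multinomial logit probabilities of subvectors of $v$. Its partial derivatives are polynomials in these probabilities and are therefore bounded.

By exchangeability, $P(G_1=1)=n_1/n$. By independence across units and the argument for \eqref{eq:bias}, Assumption \ref{ass:PT} is equivalent to
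$$
N(b)\equiv E[m_1R(b'W_1,\dots,b'W_n)]=0.
$$
This proves the ``if'' direction.

For the converse, suppose that $P(m_1\ne0)>0$, and take $k$ from Lemma \ref{lem:moments}. The function $N$ is continuous, and $r\mapsto N(rb)$ is analytic on $(0,\infty)$ by Lemma \ref{lem:analytic}. Lemma \ref{lem:leading} with $h(r,x)=E[R(b'x,rb'W_2,\dots,rb'W_n)]$ gives $r^{-k}N(rb)\to\tau_k\mu_k(b)$, where $\tau_k$ is the $k$th Taylor coefficient at $y=0$ of
$$
R(y,0,\dots,0)=\prod_{j=1}^{n_1}\frac{n-j}{n-j+e^y}=\frac{n-n_1}{n}\prod_{l\in\mathcal L}\Big(1+\frac{e^y-1}{l}\Big)^{-1},
$$
with $\mathcal L=\{n-n_1+1,\dots,n\}$. By Lemma \ref{lem:null}, it remains to show that $\tau_k\ne0$. By Lemma \ref{lem:arith}, it suffices to find a prime $q$ such that $\ord_q$ has a unique maximizer on $\mathcal L$ and the maximum $\gamma$ satisfies $q^\gamma\ge3$.

If $\mathcal L$ contains a multiple of $4$, take $q=2$, so that $\gamma\ge2$. The maximizer is unique because an even multiple of $2^\gamma$ lies between any two odd multiples. Otherwise, $\mathcal L\subseteq\{n-2,n-1,n\}$ and $n$ is not a multiple of $4$. Since $n\ge3$, it has an odd prime factor $q$, and this prime divides neither $n-1$ nor $n-2$. This completes the proof for $n\ge3$.

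For $n=2$, let $W_i$ be uniform on $\{-1,0,1\}$ and $m_i=W_i^2-2/3$. Then $N(b)=E[m_1\Lambda(b(W_2-W_1))]$. Replacing $(W_1,W_2)$ by $(-W_1,-W_2)$ shows that $N(b)=E[m_1]-N(b)$. Hence $N(b)=0$ for all $b$. \qed

\subsection{Proof of Theorem \ref{thm:mp}}\label{app:mp}

Vectors in $\R^{T-1}$ are extended by a zero in the coordinate $c=\infty$.

\smallskip
\noindent\textbf{Intercepts.} For fixed $B$, let
$$
\Psi(a)=E\Big[\log\sum_{c\in\mathcal C}\sigma_c(BW_i)e^{a_c}\Big]-\sum_{c\in\mathcal C}p_ca_c.
$$
The logarithm is bounded by $\max_c|a_c|$ in absolute value. The gradient of $\Psi$ has entries $E[\sigma_c(a+BW_i)]-p_c$. Its Hessian is the expected conditional covariance matrix of the indicators of groups $2,\dots,T$, which is positive definite. For $a\ne0$, dominated convergence gives $\Psi(ua)/u\to\max_ca_c-\sum_cp_ca_c>0$ as $u\to\infty$. The strictly convex function $\Psi$ thus diverges along every ray and has a unique stationary point $a(B)$.

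The gradient and Hessian are jointly continuous in $(a,B)$, so $a(\cdot)$ is continuous by the implicit function theorem. By Lemma \ref{lem:analytic} and the analytic version of that theorem, $r\mapsto a(rB)$ is analytic on $(0,\infty)$.

\smallskip
\noindent\textbf{``$\Longleftarrow$''}: This follows from iterated expectations.

\smallskip
\noindent\textbf{``$\Longrightarrow$''}: Suppose that $P(m_{it}\ne0)>0$ for some $t$, and apply Lemma \ref{lem:moments} to $m_{it}$ to obtain $k$ and $\mu_k$. Assumption \ref{ass:PTMP} implies
$$
N(B)\equiv E[m_{it}\,\sigma_\infty(a(B)+BW_i)]=0.
$$
The function $N$ is continuous, and it is analytic along rays by Lemma \ref{lem:analytic}. Lemma \ref{lem:leading} with $h(r,x)=\sigma_\infty(a(rB)+Bx)$ gives $r^{-k}N(rB)\to Q(B)\equiv p_\infty E[m_{it}U_k(BW_i)]$, where $U_k$ is the homogeneous Taylor term of degree $k$ at $v=0$ of
$$
U(v)=\Big(1+\sum_{c=2}^Tp_c(e^{v_c}-1)\Big)^{-1}.
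$$
Here $Q$ is a polynomial, and $Q(vb')=p_\infty U_k(v)\mu_k(b)$. By Lemma \ref{lem:null}, it suffices to show that $U_k$ is not identically zero.

Let $\psi(x)=(1+p_2(e^x-1))^{-1}$. When $v_2=x$ and the other coordinates are zero, $U=\psi$ and $\partial U/\partial v_3=-p_3\psi^2$. This is where $T\ge3$ is used. If $U_k$ were identically zero, then $\psi^{(k)}(0)=0$ and $(\psi^2)^{(k-1)}(0)=0$. The identity $\psi'+\psi=(1-p_2)\psi^2$ would then give $\psi^{(k-1)}(0)=0$.

For $k=1$, this contradicts $\psi(0)=1$. For $k\ge2$, equations \eqref{eq:euler} and \eqref{eq:logit} would give $A_{k-1}(p_2)=A_k(p_2)=0$, so that $p_2$ would be a multiple zero of $A_{k-1}$. But $A_j$ has degree $j+1$, and by induction, Rolle's theorem and \eqref{eq:euler} show that it has $j+1$ distinct zeros in $[0,1]$. All its zeros are therefore simple, which is a contradiction. \qed

\end{document}
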